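# EQUAL ALLOCATION IS OPTIMAL IN THE FIRST STAGE OF A LONG THREE-STAGE BANDIT PROBLEM

Claude

*Autonomous unpublished manuscript*

Key Words: two-armed Bernoulli bandit; three-stage decision; optimal strategy; equal allocation.

## ABSTRACT

Pearson (1) conjectured, and Yue (2) proved, that two identical Bernoulli arms should never receive the same number of first-stage observations in a two-stage bandit. We show that one more stage reverses this conclusion. If the arms have independent $Beta(\alpha,\beta)$ priors with $\alpha,\beta>1/2$ and the horizon is sufficiently large, then every optimal three-stage strategy gives the two arms exactly the same number of first-stage observations. Moreover, every sufficiently large equal allocation is the unique optimal first stage for some horizon.

## 1. INTRODUCTION AND NOTATION

In a two-armed Bernoulli bandit, each of $N$ patients receives one of two treatments, and the aim is to maximize the expected number of successes. When responses can be examined only a few times, the patients are treated in stages. One must then decide how to divide the first stage between the treatments. If both have the same prior, an equal division is the obvious candidate.

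For two stages this candidate is wrong. Confirming a conjecture of Pearson (1), Yue (2) showed for Beta priors that the first stage $(K,K-1)$ does at least as well as $(K,K)$, because the last observation can only create or break a tie. For more stages, Cheng and Berry (3) obtained monotonicity properties and solved particular cases, and Hardwick and Stout (4) computed optimal designs. The growth of optimal stage lengths with $N$ was studied by Witmer (5), Cheng (6), and Cheng, Su and Berry (7). Perchet et al. (8) obtained frequentist regret rates with strategies that are balanced by construction. To our knowledge, none of these results decides whether equal allocation is optimal for large $N$ when there are more than two stages.

In this paper we settle the question for three stages and a common $Beta(\alpha,\beta)$ prior with $\alpha,\beta>1/2$, which includes the uniform prior. For all large $N$, *only* equal first stages are optimal (Theorem 1). Apart from finitely many pairs, $(K_1,K_2)$ is optimal for some horizon if and only if $K_1=K_2$ (Theorem 2). First-order asymptotics cannot give such results. The optimal regret has order $N^{1/3}$, while neighboring first stages may differ in regret by only a multiple of $N^{-1/3}$. We must therefore control the effect of the discrete responses with error $o(N^{-1/3})$.

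The last two stages form a two-stage problem, which we study in Section 2. The three-stage case follows in Section 3. We first introduce the notation.

Let the success probabilities $\theta_1,\theta_2$ be independent with the $Beta(\alpha,\beta)$ density $f$, where $\alpha,\beta>1/2$. Arm $i$ receives $K_i\ge0$ patients in the first stage, of whom $s_i$ are successes. It receives $m_i\ge0$ patients in the second stage, where $m_i$ may depend on $(s_1,s_2)$. All remaining patients receive the arm with the larger posterior mean. Let $U(K_1,K_2)$ be the expected number of successes under the best continuation, and let $R(K_1,K_2)=N\,E(\theta_1\vee\theta_2)-U(K_1,K_2)$ be the regret. Put
$$n_i=\alpha+\beta+K_i,\qquad x_i=\frac{\alpha+s_i}{n_i},\qquad \mu=x_1-x_2,\qquad t_i=n_i+m_i .$$
With $N'=N+2(\alpha+\beta)$, there are $M=N'-n_1-n_2$ patients left after the first stage and $N'-t_1-t_2$ after the second.

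Let $X_i$ be the posterior mean of $\theta_i$ after the second stage. Conditionally on the first stage, define
$$\Delta_1=E(\theta_2-\theta_1)^+,\qquad \Delta_2=\Delta_1+\mu,\qquad V=E(X_2-X_1)^+,\qquad \rho=\Delta_1-V .$$
By Jensen's inequality, $V$ is non-decreasing in each $m_i$, and $0\le\rho\le\min(\Delta_1,\Delta_2)$. The conditional regret of the last two stages is
$$F(t)=m_1\Delta_1+m_2\Delta_2+(N'-t_1-t_2)\rho=M\Delta_1-G(t),\tag{1.1}$$
where $G(t)=(N'-t_1-t_2)V-m_2\mu$. Note that $F\ge M\rho$, that is, $G\le MV$. Let $W=W_M$ be the minimum of $F$ over integers $m_i\ge0$ with $m_1+m_2\le M$. With $\delta=E(\theta_1-\theta_2)^+$ computed under the prior,
$$R(K_1,K_2)=\delta(K_1+K_2)+EW.\tag{1.2}$$
Omitting the last patient, or adding one to the third stage, shows that
$$W_M\le W_{M+1}\le(1+1/M)W_M.\tag{1.3}$$

Finally, let $\varphi$ be the standard normal density, and put
$$\Psi(z)=\int_z^\infty(y-z)\varphi(y)\,dy,\qquad I=\int_{-\infty}^\infty\sqrt{\varphi\Psi}\,dz,\qquad n=\Big(\frac{(\alpha+\beta)I}{2}\Big)^{2/3}N^{1/3}.$$
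Throughout, $N$ is large, and $c,C$ denote positive constants that may change from line to line.

## 2. TWO-STAGE CASE

Fix $\gamma\in(0,1/10)$ such that
$$2\min(\alpha,\beta)(1-\gamma)>1+4\gamma.\tag{2.1}$$
Write $\sigma(y)=\sqrt{y(1-y)}$, $x=x_1$, $\sigma=\sigma(x)$, $L=\log n$, and
$$\xi=\log\frac{x}{1-x},\quad u_i=\frac{n_i}{n},\quad v=\frac1{n_1}+\frac1{n_2},\quad \ell=\sigma\sqrt v,\quad z=\frac{\mu}{\ell},\quad h=\frac1{\sigma\sqrt n}.$$
We treat the *state* $(\xi,z,u_1,u_2)$ as a continuous variable. It is *regular* if $n\sigma^2\ge n^\gamma$, $-2\le z\le L$, and $u=(u_1,u_2)$ lies in a fixed compact subset of $(0,\infty)^2$. All estimates in this section are uniform over regular states. At such states $h\le n^{-\gamma/2}$, $n\ell\asymp1/h$ and $\ell=O(h)$.

Put $\tau_i=n_i/t_i$ and $\langle z\rangle=1+|z|$. We write $a\preceq b$ if $|a|\le C\langle z\rangle^Cb$. A function of the state and of $\tau$ is *tame* if it and each of its partial derivatives are $\preceq1$, with constants that may depend on the order of the derivative. The letter $T$ denotes any tame function. The same derivative bounds hold in the variables $\log t_i$. Note that $hL^C\to0$ for every $C$.

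We first replace $V$ by a smooth function. Let
$$q^2=1-\frac{1/t_1+1/t_2}{v}=\sum_i\frac{1-\tau_i}{n_iv}.$$

**Lemma 1.** There is a smooth function $J$ of the regular state and of $\tau\in[0,0.96]^2$ with the following properties.

(a) $J=\ell q\Psi(z/q)(1+hT)$, and
$$b_i:=t_i^2\frac{\partial J}{\partial t_i}=-n_i\frac{\partial J}{\partial\tau_i}=\frac{\ell\varphi(z/q)}{2vq}(1+hT).$$

(b) If $J_0$ denotes $J$ at $\tau=0$, then $\Delta_1=J_0(1+O(n^{-10}))$. For integers $m_i\le N$,
$$V-J\preceq Jh^2\tau_1^2\Lambda(t),\qquad \Lambda(t)=\frac1n+\sum_{k\ne0}\frac1{k^2}\sum_{j\in\mathbb Z}(1+\ell|kt_1+jt_2|)^{-2}=O(1).$$

*Proof:* Write Stirling's formula as $\Gamma(w)=\sqrt{2\pi}\,w^{w-1/2}e^{-w+S(1/w)}$. By Binet's formula $S(\epsilon)=2\int_0^\infty\arctan(\epsilon s)(e^{2\pi s}-1)^{-1}ds$, the function $S$ is smooth on $[0,\infty)$ and $S(0)=0$.

The variable $X_i$ lies on a lattice of spacing $1/t_i$. Applying Stirling's formula to its beta-binomial probabilities gives $P(X_i=y)=p_i(y)/t_i$, where
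$$p_i(y)=\sqrt{\frac{n_i}{2\pi(1-\tau_i)}}\;\frac{\sigma(x_i)}{\sigma(y)\sigma(y')}\exp\{-n_i\,\mathrm{KL}(x_i,y)-m_i\,\mathrm{KL}(y',y)+S_i\}.$$
Here $y'=y+\tau_i(y-x_i)/(1-\tau_i)$ is the second-stage success rate, and
$$\mathrm{KL}(a,y)=(a-y)^2\int_0^1\frac{(1-s)\,ds}{\sigma^2(y+s(a-y))}.$$
The term $S_i$ is a signed sum of values $S(1/w)$, with $w$ running over
$$n_i,\ n_ix_i,\ n_i(1-x_i),\quad m_i,\ m_iy',\ m_i(1-y'),\quad t_i,\ t_iy,\ t_i(1-y).$$
Since $m_i(y'-y)^2=n_i\tau_i(y-x_i)^2/(1-\tau_i)$, the formula is smooth down to $\tau_i=0$. There it is the posterior density of $\theta_i$.

Put $y=x_i+\sigma\zeta_i/\sqrt{n_i}$ with $|\zeta_i|\le2L^2$. Each argument of $\sigma(\cdot)$ above has the form $x+h\sigma^2a$ with $a=O(\langle z\rangle+|\zeta_i|)$, and
$$\sigma^2(x+h\sigma^2a)=\sigma^2\,(1+h(1-x)a)(1-hxa).$$
Hence, in the variable $\zeta_i$, the density $p_i$ is the $N(0,1-\tau_i)$ density multiplied by $1+hr_i$. Each derivative of $r_i$, including that of order zero, is $O((\langle z\rangle+|\zeta_i|)^C)$. The laws of $X_i$ and $\theta_i$ are log-concave, because the posterior parameters exceed $1$. They therefore give mass $O(e^{-cL^4})$ to $|\zeta_i|\ge L^2$.

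Fix an even smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[-1,1]$ and supported in $(-2,2)$. Define
$$J=\iint j(y_1,y_2)\,dy_1dy_2,\qquad j=(y_2-y_1)^+\prod_ip_i(y_i)\chi(\zeta_i/L^2).$$
Use $d=(y_2-y_1)/\ell$ and $\zeta_1$ as variables of integration, so that the domain $d>0$ is fixed. Under the normal densities, $d\sim N(-z,q^2)$, which gives the main term $\ell q\Psi(z/q)$. Each differentiation introduces a factor of polynomial growth in $(z,d,\zeta_1)$. The normal integral of such a factor over $d>0$ is $\preceq\varphi(z/q)\preceq\Psi(z/q)$. The cutoffs cause errors $O(e^{-cL^4})$, which are negligible because $\ell\Psi(z/q)\ge e^{-CL^2}$. This proves the formula for $J$ and the assertion about $\Delta_1$. The formula for $b_i$ follows from $\partial_q\{q\Psi(z/q)\}=\varphi(z/q)$ and the tameness of $\Psi(z/q)/\varphi(z/q)$.

Up to a negligible error, $V$ is the lattice sum of $j/(t_1t_2)$. Integrate the Fourier transform of $j$ by parts $A$ times in the direction $(1,1)$, along which $(y_2-y_1)^+$ is constant, and then twice in $y_i$. For every fixed $A$ and for $i=1,2$, this gives
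$$\hat j(w_1,w_2)\preceq J\,(1+\ell|w_1+w_2|)^{-A}(\ell|w_i|)^{-2}.$$
Now apply Poisson summation, with frequencies $(k_1t_1,k_2t_2)$. We have $\ell t_2\ge c/h$ and $(\ell t_1)^{-2}\asymp h^2\tau_1^2$. The nonzero frequencies with $k_1=0$ contribute $\preceq Jh^A$, which is absorbed by the term $1/n$ in $\Lambda$ when $A$ is large. Those with $k_1\ne0$ give the double sum. □

Put $D_1=J$ and $D_2=J+\mu$. Since $\varphi(s)/\Psi(s)\asymp\langle s\rangle^2$ for $s\ge-10$, Lemma 1 gives
$$\frac{b_i}{J}\asymp n\langle z\rangle^2,\qquad D_2=\ell\{q\Psi(-z/q)+hT\}\asymp\ell\langle z\rangle,\qquad J_0-J=\sum_i\frac1{t_i}\int_0^1b_i(s\tau)\,ds.\tag{2.2}$$
Define $\tilde F$ and $\tilde G$ as in (1.1), with $J$ and $J_0$ in place of $V$ and $\Delta_1$. Then
$$\frac{\partial\tilde G}{\partial t_i}=\frac{(N'-t_1-t_2)\,b_i}{t_i^2}-D_i.\tag{2.3}$$
Suppose that $z$ is bounded, $\tau\to0$ and $t_i=o(N)$. Then both $F$ and $\tilde F$ are asymptotic to
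$$\ell\sum_i\Big\{t_i\Psi_i+\frac{N\varphi(z)}{2vt_i}\Big\},\qquad \Psi_1=\Psi(z),\quad\Psi_2=\Psi(-z).\tag{2.4}$$
The minimum of (2.4) is
$$W^\circ=\sigma\sqrt{2N\varphi(z)}\,\big(\sqrt{\Psi(z)}+\sqrt{\Psi(-z)}\big),$$
and it is attained with $t_1/t_2=\sqrt{\Psi(-z)/\Psi(z)}$.

For the rest of this section let $u\in[0.99,1.01]^2$, so that $1.98\le nv\le2.021$. For a small constant $c_0>0$, let
$$\mathcal S=[c_0n^2,\,n^{5/2}]\times[0.7nL,\,n^{5/2}].$$
The next lemma shows that a worthwhile second stage lies well inside this box.

**Lemma 2.** Suppose that either

(i) $t$ maximizes $G$ over integer second stages and $G(t)>\ell n^{-1/2}$, or

(ii) $t$ maximizes $\tilde G$ over $\mathcal S$ and $\tilde G(t)\ge0$.

Then $2c_0n^2\le t_1\le n^{5/2}/2$, $\;0.8nL\le t_2\le n^{5/2}/2$, and $z^2<5L$. Also, $\max_{\mathcal S}\tilde G>0$ whenever $z^2\le3.9L$.

*Proof:* We treat case (i). The argument for (ii) is the same with $J$ in place of $V$, since all the designs used for comparison then lie in $\mathcal S$.

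By (2.2) and Lemma 1, $\rho\preceq\Delta_1(\tau_1+\tau_2)$. Comparison with $t_1,t_2=n^2+O(1)$ gives $F(t)\preceq\ell n^2$. Since $F\ge m_2\Delta_2\ge cm_2\ell$, we obtain $t_2\preceq n^2$.

Suppose $z^2\le3.9L$. Then $\ell n^{1.05}\preceq M\Delta_1$, so the design $t_1=n^2+O(1)$, $t_2=n^{1.01}+O(1)$ has $F\preceq M\Delta_1n^{-0.01}$. The same estimate for $\tilde F$ proves the last assertion of the lemma. If some $t_i\le nL$, then monotonicity of $V$ and (2.2) give $F\ge M\rho\ge cM\Delta_1/L$. Hence both $t_i$ exceed $nL$.

Suppose instead that $z^2>3.9L$. If some $\tau_i>0.95$, increase that $t_i$ until $\tau_i\le0.95$ first holds, and set the other $m_j$ equal to $N$. This does not decrease $V$, and it gives $q^2\le0.54$. Thus
$$G\le MV\le C\ell n^{3-3.9/1.08}<\ell n^{-1/2},$$
a contradiction. In all cases, therefore, $\tau_i\le0.95$ and Lemma 1 applies.

By (2.2), $\partial\log J/\partial\log t_1\asymp\tau_1\langle z\rangle^2$. The relative error in Lemma 1(b) is $o(\tau_1)$. If $t_1<2c_0n^2$, doubling $t_1$ (up to rounding) multiplies $V$ by at least $1+c\tau_1$, and multiplies $N'-t_1-t_2$ by at least $1-Ct_1/N$. This increases $G$ if $c_0$ is small. If $t_1>n^{5/2}/2$, halving $t_1$ multiplies $V$ by at least $1-n^{-1.4}$, and increases $N'-t_1-t_2$ by a factor of at least $1+cn^{-1/2}$. This also increases $G$. The bounds on $t_1$ follow.

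It remains to exclude $t_2<0.8nL$ when $z^2>3.9L$. Put $P=(N'-t_1-t_2)J$. Since $G\ge0$, we have $P\ge(1-o(1))m_2\mu$. The inequality $\Psi(s)\le\varphi(s)/s^2$ for $s>0$ gives $b_2/J\ge0.96nL$. Also $J=o(\mu)$. By (2.3), throughout $[t_2,t_2+1]$,
$$\frac{\partial\tilde G}{\partial t_2}\ge\frac{P}{t_2}\Big\{\frac{0.96nL}{t_2}-\frac{1+o(1)}{1-\tau_2}\Big\}\ge\frac{P}{10t_2}.$$
For the last inequality, use $1-\tau_2\ge0.05$ when $t_2\le n\sqrt L$, and $\tau_2=o(1)$ otherwise. On the other hand, $G-\tilde G\preceq Ph^2n^{-2}$. One more observation on arm 2 would therefore increase $G$, which is impossible.

Finally, if $z^2>3.9L$, then $G\ge0$ gives $N\Delta_1\ge m_2\mu\ge n\ell$. Hence $z^2\le4L+O(1)$. □

Define $\hat G=\max_{\mathcal S}\tilde G$ and $\tilde W=MJ_0-\hat G^+$. We now show that $\tilde W$ is smooth except at one threshold, which is far from the tie $z=0$.

**Lemma 3.**

(a) There is a smooth function $z^*(\xi,u)>0$, with $3.9L<z^{*2}<5L$, such that $\hat G>0$ exactly when $z<z^*$. Its derivatives are $O(L^C)$, and those involving $\xi$ are $O(hL^C)$. Moreover, $n\varphi(z^*)^{1/2}=O(L^C)$.

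(b) $\tilde W$ is continuous, and it is smooth on each of the sets $z\le z^*$ and $z\ge z^*$. On each set, $\tilde W$ and all its derivatives are $\preceq\ell n^2\varphi(z)^{1/2}$. For bounded $z$, $\tilde W\sim W^\circ$.

(c) There are functions $e_N\ge0$ with $\int e_N\to0$ such that, at every regular state that the first stage can produce,
$$|W-\tilde W|\le h\,e_N(z')\qquad\text{whenever }|z'-z|\le1/L.$$

*Proof:* By Lemma 1(a), $\partial J/\partial z<0$. Hence $\partial\tilde G/\partial z\le-n\ell$ on $\mathcal S$, and $\hat G$ is strictly decreasing in $z$. By Lemma 2 it has a unique zero $z^*$, which lies in the stated range.

By (2.3), the critical points of $\tilde G$ solve $Q_1=Q_2=0$, where
$$Q_i=\log\frac{t_i^2D_i}{(N'-t_1-t_2)\,b_i}.$$
On $\mathcal S$ we have $\tau_1=O(1/n)$, $\tau_2=O(1/L)$ and $q=1-O(1/L)$. For $z^2\le5L$, Lemma 1(a) gives
$$\frac{\partial\log b_i}{\partial\log t_2}=\frac{z^2}{2vt_2}+o(1),\qquad \frac{\partial\log D_1}{\partial\log t_2}=O(1),\qquad \frac{\partial\log D_2}{\partial\log t_2}=o(1).$$
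The derivatives of $\log b_i$ and $\log D_i$ with respect to $\log t_1$ are $o(1)$. The Jacobian of $Q$ with respect to $\log t$ is therefore
$$\begin{pmatrix}2+o(1)&O(1)\\ o(1)&2-z^2/(2vt_2)+o(1)\end{pmatrix},\qquad\text{where }\frac{z^2}{2vt_2}\le1.81.$$
Every average of such matrices has a bounded inverse. Thus $Q$ has at most one zero in $\mathcal S$.

For $z\le z^*$, Lemma 2 shows that the maximizer $\tilde t$ is interior, so it is this zero. By continuity the same holds in a neighborhood of these states. The factor $\ell$ cancels in $Q_i$, so $Q_i$ is a function free of $\xi$, with tame derivatives, plus $hT$. By implicit differentiation, the derivatives of $\log\tilde t_i$ are $\preceq1$, and those involving $\xi$ are $\preceq h$. Since $\varphi(z/q)\asymp\varphi(z)$ here, the equations $Q_i=0$ also give
$$\tilde t_1\asymp n^2\langle z\rangle,\qquad \tilde t_2\asymp n^2\{\varphi(z)/\langle z\rangle\}^{1/2}.\tag{2.5}$$

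At $z=z^*$ we have $(N'-\tilde t_1-\tilde t_2)J=m_2\mu$. Together with $Q_2=0$, this gives $\tilde t_2\le b_2/J\preceq n$. By (2.5), $n\varphi(z^*)^{1/2}=O(L^C)$. It also follows that, at $z^*$, the derivatives of $\hat G/(n\ell)$ are $O(L^C)$, and those involving $\xi$ are $O(hL^C)$. Its derivative in $z$ is at most $-1$. A second implicit differentiation proves (a).

For $z\le z^*$ we have
$$\tilde W=m_1J_0+m_2(J_0+\mu)+(N'-t_1-t_2)(J_0-J),$$
evaluated at $\tilde t$. By (2.2) and (2.5), each of the three terms satisfies the bounds in (b). For $z\ge z^*$, the function $\tilde W=MJ_0$ and its derivatives are $\preceq\ell n^3\varphi(z)$, and $n\varphi(z)^{1/2}\preceq1$. The relation $\tilde W\sim W^\circ$ follows from (2.4). This proves (b).

For (c), Lemma 1(b) shows that every integer second stage in $\mathcal S$ satisfies
$$G-\tilde G\preceq n^3\ell\varphi(z)h^2n^{-2}\Lambda(t)\asymp h\varphi(z)\Lambda(t).$$
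Let $\hat t$ maximize $G$. Then $G(\hat t)\ge0$, and either $G(\hat t)\le\ell n^{-1/2}$ or $\hat t\in\mathcal S$. When $\hat G\ge0$, round $\tilde t$ to an integer second stage $t'$. Between $\tilde t$ and $t'$ we have $Q_i=O(1/n)$, and $\partial\tilde G/\partial t_i=D_i(e^{-Q_i}-1)$. The rounding therefore costs $\preceq\ell/n$. Combining these bounds,
$$W-\tilde W\preceq h\varphi(z)\{\Lambda(\hat t)+\Lambda(t')\}+hn^{-1/2},\tag{2.6}$$
where a term $\Lambda$ is omitted if its design is not needed.

Let $e_N(z')$ be the supremum of $|W-\tilde W|/h$ over the states in (c) with $|z-z'|\le1/L$, and let it be zero if there are none. Consider any sequence of these states with $z\to z'$. Both $\hat t$ and $t'$ asymptotically minimize (2.4), so for both designs
$$t_1/t_2\to\sqrt{\Psi(-z')/\Psi(z')}.$$
This limit is strictly increasing in $z'$, so it is irrational outside a countable set. When it is irrational, each inner sum in $\Lambda$ tends to zero, because $\ell t_2\to\infty$. Hence $\Lambda\to0$, and $e_N\to0$ almost everywhere. By (2.6), $e_N(z')\le Ce^{-z'^2/4}+O(L^Cn^{-1/2})$, and $e_N$ vanishes outside $[-3,L+1]$. Dominated convergence completes the proof. □

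## 3. THREE-STAGE CASE

We now average $W$ over the first stage. Let $\bar x=(x_1+x_2)/2$, and let
$$\omega_0=\chi\big(n^{1-\gamma}\sigma^2(\bar x)/2\big),\qquad E_N(K_1,K_2)=E(\omega_0W).$$
The weight $\omega_0$ picks out the outcomes with very few successes or very few failures, which were not covered in Section 2.

**Lemma 4.** Uniformly for $u\in[0.99,1.01]^2$, we have $E_N=o(1)$, and $E_N$ changes by $o(1/n)$ when either $K_i$ is increased by one.

*Proof:* We consider $\bar x$ near $0$. Near $1$ the argument is the same, with failures in place of successes and $\beta$ in place of $\alpha$.

Here $s_1+s_2=O(n^\gamma)$. Since $P(s_i=s)=O(n^{-\alpha}(1+s)^{\alpha-1})$ in this range, the event has probability $O(n^{-2\alpha(1-\gamma)})$. Put $\vartheta=n^{2\gamma-1}$. The $k$th posterior moment of $\theta_i$ is $O(n^{k(\gamma-1)})$, so $\theta_i>\vartheta$ has posterior probability $O(n^{-A})$ for every $A$.

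To bound $W$, take $m_1=m_2=\lceil n^2\rceil$ and then choose the arm with more second-stage successes. For $\theta_1,\theta_2\le\vartheta$, Bernstein's inequality bounds the probability of a wrong choice by $\exp\{-cn^2(\theta_1-\theta_2)^2/\vartheta\}$. The squared $L^2$ norm of a $Beta(a,b)$ density is $B(2a-1,2b-1)/B(a,b)^2$. This is $O(n)$ when $\alpha\le a=O(n^\gamma)$ and $b\asymp n$, because $\alpha>1/2$. By the Cauchy–Schwarz inequality, the posterior density of $\theta_1-\theta_2$ is $O(n)$. Hence
$$W=O(n^2\vartheta+N\vartheta/n)=O(n^{1+2\gamma}).$$

Now fix $(s_1,s_2)$. The product $P(s_1,s_2)W$ is the minimum, over continuation strategies, of the regret given $\theta$ integrated against the prior and the first-stage likelihood. Increasing $K_i$ by one multiplies the likelihood by
$$(1-\theta_i)\frac{K_i+1}{K_i+1-s_i},$$
which is $1+O(\vartheta)$ for $\theta_i\le\vartheta$. It also reduces $M$ by one, which changes $W$ by a factor $1+O(1/N)$ by (1.3), and it changes $\omega_0$ by $O(1/n)$. The total change is therefore $O(n^{4\gamma-2\alpha(1-\gamma)})$, while the contribution to $E_N$ itself is $O(n^{1+2\gamma-2\alpha(1-\gamma)})$. Both assertions follow from (2.1). □

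The next lemma is the main estimate. Put
$$g(u)=2\sqrt2\,\delta\,(1/u_1+1/u_2)^{1/2}.$$

**Lemma 5.** There are smooth symmetric functions $H_N$ on $[0.99,1.01]^2$ such that $H_N/n\to g$ uniformly, together with all derivatives, and uniformly on this square
$$R(K_1,K_2)=\delta(K_1+K_2)+H_N(u_1,u_2)+E_N(K_1,K_2)+o(1/n).$$

*Proof:* Let $\bar z=\mu/(\sigma(\bar x)\sqrt v)$. Choose a smooth function $\psi$ with values in $[0,1]$, vanishing on $(-\infty,-1]$, such that $\psi(s)+\psi(-s)=1$. Put
$$\omega=(1-\omega_0)\,\chi(4\bar z/L)\,\psi(\bar z).$$
On the support of $\omega$ we have $\bar z=z(1+hT)$. Thus $\omega$ is tame and is supported inside the set of regular states.

The weights $\omega_0$, $\omega$, and $\omega$ with the arms interchanged add up to $1$, except where $\omega_0<1$ and $|\bar z|\ge L/4$. There, taking $\mu>0$ by symmetry, $W\le N\Delta_1$. By stochastic ordering of Beta laws, $\Delta_1$ increases if we move $x_1$ and $x_2$ toward each other, keeping $\bar x$ fixed, until $\bar z=L/4$. Lemma 1 then gives $W=O(e^{-cL^2})$. It remains to evaluate $E(\omega W)$.

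The first-stage probabilities are $P(x_i=y)=f_i(y)/n_i$, where
$$f_i(y)=\frac{n_i\,\Gamma(K_i+1)}{B(\alpha,\beta)\,\Gamma(n_i)}\cdot\frac{\Gamma(n_iy)}{\Gamma(n_iy-\alpha+1)}\cdot\frac{\Gamma(n_i(1-y))}{\Gamma(n_i(1-y)-\beta+1)}.$$
Stirling's formula gives $f_1(x_1)f_2(x_2)=f(x)^2(1+hT)$. For fixed $x$, the possible values of $z$ form a lattice of spacing $\eta=1/(n_2\ell)\asymp h$. Thus
$$E(\omega W)=\frac1{n_1}\sum_x\ell\;\eta\sum_z\omega f_1f_2W.\tag{3.1}$$
Because $\alpha,\beta>1/2$, we have $n^{-1}\sum_xf(x)^2=O(1)$. Also $\ell h\asymp1/n$. By Lemma 3(c), replacing $W$ by $\tilde W$ in (3.1) causes an error $O(n^{-1}\int e_N)=o(1/n)$.

*The sum over $z$.* Let $k=\omega f_1f_2\tilde W$. It is continuous and compactly supported in $z$, and it is smooth on each side of $z^*$. By Lemma 3, its one-sided derivatives at $z^*$ are $O(f(x)^2n\ell L^C)$. Apply Poisson summation, and integrate by parts repeatedly on both sides of $z^*$. This gives
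$$\eta\sum_zk=\int k\,dz-\frac{\eta^2[k']}{4\pi^2}\sum_{j\ne0}\frac{e^{2\pi ijs^*}}{j^2}+O\big(f(x)^2h^3n\ell L^C\big).\tag{3.2}$$
Here $[k']$ is the jump of $\partial k/\partial z$ at $z^*$, and
$$s^*=n_2\big(x-\sqrt v\,\sigma(x)z^*\big)-\alpha$$
is the real value of $s_2$ corresponding to $z^*$. Since $h^2n\ell^2\asymp1/n$, the last term of (3.2) contributes $O(L^Cn^{-1-\gamma/2})$ to (3.1).

*The threshold term.* The amplitude $\ell\eta^2[k']$ and its derivative in $\xi$ are $O(f(x)^2L^C/n)$. A bound by absolute values is therefore not enough, and we need cancellation in the sum over $x$.

Divide the range of $\xi$ into intervals of length at most one. On each of them, $h$ and $f$ vary by bounded factors, and a unit interval contains $\asymp h^{-2}$ values of $s_1$. We have $\sigma''=-1/(4\sigma^3)$, and the derivatives of $z^*$ in $\xi$ are $O(hL^C)$. Therefore
$$\frac{d^2s^*}{ds_1^2}=\frac{n_2\sqrt v}{4n_1^2\sigma^3}\big(z^*+O(hL^C)\big)\asymp h^3\sqrt L.$$
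We use van der Corput's second derivative test (Graham and Kolesnik (9), Theorem 2.2). It states that if $\lambda\le|\phi''|\le C\lambda$ on an interval of length $Y\ge1$, then the sum of $e^{2\pi i\phi(s)}$ over the integers in that interval is $O(Y\lambda^{1/2}+\lambda^{-1/2})$.

Consequently, every partial sum of $e^{2\pi ijs^*}$ within one of our intervals is $O(|j|^{1/2}h^{-3/2})$. This saves a factor $h^{1/2}\le n^{-\gamma/4}$ over $h^{-2}$. By partial summation, and since $\sum_j|j|^{-3/2}<\infty$, the middle term of (3.2) contributes
$$O\Big(L^Cn^{-1-\gamma/4}\int_0^1f^2\,dx\Big)=o(1/n)$$
to (3.1).

*The main term.* Put $A(x,u)=\ell\int k\,dz$. This function is smooth, because $z^*$ is smooth, and it has compact support in $0<x<1$. By Lemma 3, it and all its derivatives in $(\xi,u)$ are $O(n\sigma^2f(x)^2)$. The boundary terms at $z^*$ are smaller than this bound by a factor $O(L^C/n)$. Each derivative with respect to $s_1$ gains a factor $h^2\le n^{-\gamma}$. Poisson summation therefore gives
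$$\frac1{n_1}\sum_xA(x,u)=\int_0^1A(x,u)\,dx+O(n^{-2}).$$

Let $H_N(u_1,u_2)$ be this integral plus the same integral with $u_1$ and $u_2$ interchanged. The expansion of $R$ follows from (1.2), and every derivative of $H_N/n$ is bounded. By Lemma 3(b) and dominated convergence,
$$H_N\sim\int_0^1\!\!\int_{-\infty}^{\infty}\ell f(x)^2W^\circ\,dz\,dx=2\sqrt2\,I\sqrt{Nv}\int_0^1\sigma^2f^2\,dx.$$
Now $\delta=2\int(x-E\theta_1)f(x)P(\theta_2<x)\,dx$ and $(\sigma^2f)'=-(\alpha+\beta)(x-E\theta_1)f$. Integration by parts gives $\int\sigma^2f^2=(\alpha+\beta)\delta/2$. By the definition of $n$, it follows that $H_N/n\to g$. The derivatives converge as well, by the Arzelà–Ascoli theorem. □

We also need to know that the optimal first stage lies in the range of Lemma 5.

**Lemma 6.** If a sequence of first stages satisfies $R(K_1,K_2)\le(6\delta+o(1))n$, then $K_1/n\to1$ and $K_2/n\to1$.

*Proof:* By (1.2), $K_i/n$ is bounded. Pass to a subsequence along which $K_i/n\to a_i$, and suppose first that $a_1,a_2>0$.

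Restrict $x$ to a compact subset of $(0,1)$ and $z\ge0$ to a bounded set. A second stage with $F=O(\ell n^2)$ has $m_i=O(n^2)$ and $\rho=O(\ell/n)$. By monotonicity of $V$ and Lemma 1, it has $\tau\to0$. Thus (2.4) applies, and $W\ge(1-o(1))W^\circ$. The case $z\le0$ is symmetric. Summing over the first stage and then enlarging the compact sets gives $\liminf EW/n\ge g(a)$.

If some $a_i=0$, give that arm $\lceil\epsilon n\rceil$ additional first-stage observations, keeping $M$ fixed. This cannot increase $EW$. Applying the preceding bound and letting $\epsilon\downarrow0$ shows that $EW/n\to\infty$, which is excluded.

Hence $\delta(a_1+a_2)+g(a)\le6\delta$. If $\bar a=(a_1+a_2)/2$, the left side is at least $2\delta\bar a+4\delta\bar a^{-1/2}\ge6\delta$. Equality holds throughout only when $a_1=a_2=1$. □

We can now prove that Pearson's rule is reversed.

**Theorem 1.** Let $\alpha,\beta>1/2$. For all sufficiently large $N$, every optimal three-stage strategy has $K_1=K_2$, and this common value is asymptotic to $n$. More precisely,
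$$\max_KU(K,K)-\max_{K_1\ne K_2}U(K_1,K_2)\ge\frac{\delta/8-o(1)}{n}.$$

*Proof:* By Lemmas 4 and 5, all first stages with $K_i\sim n$ have regret $(6\delta+o(1))n$. Lemma 6 therefore applies both to the best first stage and to the best unequal one.

Write the latter as $(K+d,K-d)$, where $d\ge1/2$ by symmetry. Then $K\sim n$ and $d=o(n)$. Let $H(a,b)$ denote the value of $H_N$ at real first-stage sizes $a,b$. As $t\to0$,
$$g(1+t,1-t)=4\delta\big(1+\tfrac12t^2+O(t^4)\big),\qquad g(1+t,1+t)=4\delta\big(1-\tfrac12t+\tfrac38t^2+O(t^3)\big).$$
By the symmetry of $H_N$ and the convergence of its second derivatives,
$$H(K+d,K-d)-H(K,K)=(2\delta+o(1))\frac{d^2}{n},$$
$$\tfrac12\big\{H(K+\tfrac12,K+\tfrac12)+H(K-\tfrac12,K-\tfrac12)\big\}-H(K,K)=\frac{3\delta/8+o(1)}{n}.$$
By Lemma 4, the values of $E_N$ at the first stages compared below differ by $o(d/n)$.

If $K$ is an integer, then $d\ge1$, and Lemma 5 gives
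$$R(K+d,K-d)-R(K,K)=(2\delta+o(1))\frac{d^2}{n}.$$
Otherwise $K\pm\frac12$ are integers, and
$$R(K+d,K-d)-\tfrac12\big\{R(K+\tfrac12,K+\tfrac12)+R(K-\tfrac12,K-\tfrac12)\big\}=\frac{\delta}{n}\Big\{(2+o(1))d^2-\frac38\Big\}.$$
Since $d\ge1/2$, the right side is at least $(\delta/8-o(1))/n$. In both cases an equal allocation is better by at least the stated amount. □

The converse also holds, so no large equal allocation can be excluded in advance.

**Theorem 2.** Let $\alpha,\beta>1/2$. For every sufficiently large $K$, there is a horizon for which $(K,K)$ is the unique optimal first stage of the three-stage problem. Consequently, with finitely many exceptions, $(K_1,K_2)$ is an optimal first stage for some horizon if and only if $K_1=K_2$.

*Proof:* Let $N$ range over the horizons with $|K/n-1|\le0.005$. By Lemmas 4 and 5,
$$R(K+1,K+1)-R(K-1,K-1)=4\delta\{1-(K/n)^{-3/2}\}+o(1).$$
This difference changes sign as $N$ runs through its range. By (1.3), it changes by $O(n/N)=O(n^{-2})$ when $N$ increases by one. We may therefore choose $N$ so that it is $O(n^{-2})$.

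By the same two lemmas, the second differences of $j\mapsto R(j,j)$ are at least $2\delta/n$ for $|j/n-1|\le0.009$. Thus $j=K$ is a strict local minimum, and by convexity it is the unique minimum in this range. Theorem 1 shows that $(K,K)$ is the unique optimal first stage. Finally, by Theorem 1, unequal first stages are optimal for only finitely many horizons, so there are only finitely many such first stages. □

## 4. DISCUSSION

We have shown that, for a common Beta prior with $\alpha,\beta>1/2$ and a large horizon, the allocations that are never optimal with two stages are the only optimal ones with three. For uniform priors $I\approx1.55$, so each arm receives about $1.34N^{1/3}$ first-stage patients.

The proof identifies two reasons for the reversal. First, a near tie after the first stage no longer forces a choice between the arms. Both arms are sampled again, and $\tilde W$ is smooth at $z=0$. Its only corner is the threshold $z^*$. Measured in numbers of successes, this threshold is curved, so its effect on the lattice of outcomes averages out. The lattice effect behind Yue's theorem can still occur in the second stage, but the ratio of the two second-stage sizes now varies with the data, and this makes the effect negligible. The smoothing effect of an irrational ratio of sample sizes is known in the setting of Edgeworth expansions; see Decrouez and Hall (10).

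Second, the leading term of the regret after the first stage is proportional to $(1/K_1+1/K_2)^{1/2}$, whereas for two stages it is proportional to $1/K_1+1/K_2$. The square root makes observations on the two arms complementary. It produces the inequality $\frac38<\frac12$ in the proof of Theorem 1, which excludes even an imbalance of a single patient.

Our argument does not give a numerical value for the horizon beyond which Theorem 1 holds. It uses $\alpha,\beta>1/2$ through the square integrability of the prior density, and we have not treated other priors. For $r\ge4$ stages, a formal calculation replaces the exponent $1/2$ by $1/(r-1)$, and the corresponding inequality again favors equal allocation. We therefore conjecture that Theorem 1 has an analogue for every fixed $r\ge3$. A proof would require a version of Lemma 3 for longer continuations.

## BIBLIOGRAPHY

(1) Pearson, L. M. Treatment Allocation for Clinical Trials in Stages. Ph.D. Thesis, University of Minnesota, **1980**.

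(2) Yue, J. C. A Note on Optimal Strategies of a Generalized Two-stage Bandit Problem. Department of Statistics, National Chengchi University.

(3) Cheng, Y.; Berry, D. A. Optimal Designs for Clinical Trials in Stages. *Adaptive Designs*, IMS Lecture Notes–Monograph Series, **1995**, *25*.

(4) Hardwick, J.; Stout, Q. F. Optimal Few-stage Designs. Journal of Statistical Planning and Inference, **2002**, *104*, 121-145.

(5) Witmer, J. A. Bayesian Multistage Decision Problems. The Annals of Statistics, **1986**, *14(1)*, 283-297.

(6) Cheng, Y. Multistage Bandit Problems. Journal of Statistical Planning and Inference, **1996**, *53*, 153-170.

(7) Cheng, Y.; Su, F.; Berry, D. A. Choosing Sample Size for a Clinical Trial Using Decision Analysis. Biometrika, **2003**, *90(4)*, 923-936.

(8) Perchet, V.; Rigollet, P.; Chassang, S.; Snowberg, E. Batched Bandit Problems. The Annals of Statistics, **2016**, *44(2)*, 660-681.

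(9) Graham, S. W.; Kolesnik, G. Van der Corput's Method of Exponential Sums. **1991**, Cambridge University Press.

(10) Decrouez, G.; Hall, P. Normal Approximation and Smoothness for Sums of Means of Lattice-valued Random Variables. Bernoulli, **2013**, *19(4)*, 1268-1293.
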